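# A SHORT PROOF OF THE LOCAL MAXIMUM PRINCIPLE FOR DISCRETE-TIME CONTROL ON INFINITE HORIZON

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the normal-form local maximum principle, with an explicit adjoint sequence, that Aseev, Krastanov and Veliov obtained for discrete-time problems on infinite horizon. The hypotheses are unchanged: continuously differentiable data, arbitrary control sets, weak overtaking optimality, and a summable bound on the sensitivity of future payoffs to the state near the optimal trajectory. The proof rests on one inequality for a finite sum and uses only the mean value inequality and the chain rule. No infinite series is differentiated. The same argument allows the summable bound to be replaced by convergence of the adjoint series together with a one-sided tail estimate whose constants tend to zero. Two examples clarify the role of this estimate.

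2020 *Mathematics Subject Classification.* 49K21, 93C55.

*Key words and phrases.* Discrete-time optimal control, infinite horizon, maximum principle, weak overtaking optimality, adjoint sequence.

## 1. Introduction

Models of economic growth and resource use often involve decisions made period by period, with no natural final date. They lead to problems of the form

$$\sum_{k=0}^{\infty} g(k,x_k,u_k)\to\max,\qquad x_{k+1}=f(k,x_k,u_k),\quad u_k\in U_k,$$

where $x_0$ is given and the sum may diverge. In the absence of concavity, the maximum principle for such a problem is a first order condition on the Hamiltonian $g+\psi f$. The difficulty is to single out a solution $\{\psi_k\}$ of the adjoint equation for which it holds. Conditions at infinity serving this purpose were obtained by P. Michel [10] for concave problems and by J. Blot and N. Hayek [6] for bounded processes.

S. M. Aseev, M. I. Krastanov and V. M. Veliov [2], building on continuous-time work such as [3], defined $\psi_k$ directly, as the sum of the gradients of the future payoffs with respect to $x_k$. Assuming a summable bound on these gradients near the optimal trajectory, they proved the local maximum condition in normal form for weakly overtaking optimal processes [2, Theorem 2.2]. Their proof varies one control value and linearizes the objective at a horizon that depends on the size of the variation. It then estimates two tails and a remainder containing intermediate points.

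A. Domínguez Corella and O. Hernández-Lerma [7, Lemma 5 and Theorem 6] gave another derivation, by differentiating the infinite objective term by term. They assume locally uniform convergence of the series of gradients, and they treat interior controls that are optimal in the ordinary sense, with a finite value. In continuous time, D. V. Khlopin [9] and S. M. Aseev [1] pass to finite-horizon problems whose terminal term is a limit function representing the whole future. These approaches require constructing a limit function and then identifying its derivative or subdifferential.

In the present paper we prove the theorem of [2] in full, without a limit function and without a varying horizon. If one control value is changed, the gain over every horizon beyond $N$ is at least the gain up to $N$ minus a small multiple of the displacement of the state. This lower bound is the same for all those horizons, so optimality forces it to be nonpositive. It remains to differentiate a finite sum and let $N\to\infty$.

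The one-step variation and the splitting off of a tail are taken from [2]. The simplification comes from using optimality before any linearization. A similar order of steps (bound the tail, differentiate, then let the horizon grow) appears in T. Kamihigashi's proof of the transversality condition for concave reduced-form models [8].

Section 2 states the problem, proves the theorem, and records the weaker hypotheses that the proof actually uses. Section 3 contains two examples concerning those hypotheses.

## 2. The control problem in discrete time

Let $\mathbb N=\{0,1,\dots\}$ and let $G\subset\mathbb R^n$ be open. For $k\in\mathbb N$, let $U_k$ be a nonempty subset of an open set $\tilde U_k\subset\mathbb R^m$, and let

$$f(k,\cdot,\cdot):G\times\tilde U_k\to\mathbb R^n,\qquad g(k,\cdot,\cdot):G\times\tilde U_k\to\mathbb R$$

be continuously differentiable. Gradients are row vectors and norms are Euclidean. Fix $x_0\in G$. A process $(\mathbf u,\mathbf x)=(\{u_k\},\{x_k\})$ starting at $x_0$ is *admissible* if

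$$u_k\in U_k,\qquad x_{k+1}=f(k,x_k,u_k)\in G,\qquad k\in\mathbb N. \tag{2.1}$$

Its payoff up to time $\omega$ is $J^\omega(\mathbf u,\mathbf x)=\sum_{k=0}^{\omega}g(k,x_k,u_k)$.

**Definition 2.1.** An admissible process $(\mathbf u^*,\mathbf x^*)$ is *weakly overtaking optimal* if every admissible process $(\mathbf u,\mathbf x)$ satisfies

$$\liminf_{\omega\to\infty}\big(J^\omega(\mathbf u,\mathbf x)-J^\omega(\mathbf u^*,\mathbf x^*)\big)\le 0. \tag{2.2}$$

This is equivalent to [2, Definition 2.1], which requires the difference in (2.2) to be at most $\varepsilon$ at arbitrarily large horizons, for each $\varepsilon>0$.

Fix an admissible process $(\mathbf u^*,\mathbf x^*)$. We write $f'_x[k]$ for $f'_x(k,x_k^*,u_k^*)$, and likewise for the other partial derivatives. Restarting the system at time $k$ from a point $\xi$, with the controls $u_s^*$, gives the states and payoffs

$$x_k^{k,\xi}=\xi,\qquad x_{s+1}^{k,\xi}=f(s,x_s^{k,\xi},u_s^*),\qquad h_s^k(\xi)=g(s,x_s^{k,\xi},u_s^*),\qquad s\ge k,$$

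defined as long as the states remain in $G$. Each $h_s^k$ is a finite composition of $C^1$ maps, so it is $C^1$ on its open domain. The following hypothesis is the one made in [2].

**Assumption A.** For every $k\in\mathbb N$ there are a closed ball $B_k\subset G$ of positive radius centered at $x_k^*$ and numbers $\beta_s^k$ with $\sum_{s=k}^\infty\beta_s^k<\infty$ such that

$$x_s^{k,\xi}\in G\quad\text{and}\quad\|(h_s^k)'(\xi)\|\le\beta_s^k\qquad\text{for all }\xi\in B_k,\ s\ge k.$$

Under this assumption the *adjoint sequence* is defined by the absolutely convergent series

$$\psi_k=\sum_{s=k}^\infty (h_s^k)'(x_k^*),\qquad k\ge1. \tag{2.3}$$

Put $Z_{k,k}=I$ and $Z_{s,k}=f'_x[s-1]\cdots f'_x[k]$ for $s>k$. The chain rule gives $(h_s^k)'(x_k^*)=g'_x[s]Z_{s,k}$, so that

$$\psi_k=\sum_{s=k}^\infty g'_x[s]\,Z_{s,k}. \tag{2.4}$$

Finally, $T_{U_k}(u_k^*)$ denotes the Bouligand tangent cone [4]. A vector $v$ belongs to it if $u_k^*+t_\mu v_\mu\in U_k$ for some sequences $t_\mu\to0$, $t_\mu>0$, and $v_\mu\to v$.

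**Theorem 2.2** (Aseev, Krastanov and Veliov [2]). *Suppose that $(\mathbf u^*,\mathbf x^*)$ is weakly overtaking optimal and satisfies Assumption A. Then, with $\{\psi_k\}$ given by (2.3), for each $k\in\mathbb N$*

$$\big(g'_u[k]+\psi_{k+1}f'_u[k]\big)v\le0\qquad\text{for all }v\in T_{U_k}(u_k^*). \tag{2.5}$$

*Proof.* Fix integers $N>k\ge0$. Write $h_s=h_s^{k+1}$ and $y(u)=f(k,x_k^*,u)$, and set

$$F_N(u)=g(k,x_k^*,u)+\sum_{s=k+1}^{N}h_s(y(u)),\qquad r_N=\sum_{s=N+1}^\infty\beta_s^{k+1}.$$

Take $u\in U_k$ with $y(u)\in B_{k+1}$, and replace $u_k^*$ by $u$, keeping all other controls. By Assumption A the resulting process $(\mathbf u,\mathbf x)$ is admissible. By the mean value inequality, $h_s$ is Lipschitz on $B_{k+1}$ with constant $\beta_s^{k+1}$. Hence, for every $\omega>N$,

$$\begin{aligned}
J^\omega(\mathbf u,\mathbf x)-J^\omega(\mathbf u^*,\mathbf x^*)
&=F_N(u)-F_N(u_k^*)+\sum_{s=N+1}^{\omega}\big(h_s(y(u))-h_s(y(u_k^*))\big)\\
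&\ge F_N(u)-F_N(u_k^*)-r_N\|y(u)-y(u_k^*)\|.
\end{aligned} \tag{2.6}$$

The last line does not depend on $\omega$, so (2.2) gives

$$F_N(u)-F_N(u_k^*)\le r_N\|y(u)-y(u_k^*)\|. \tag{2.7}$$

Let $v\in T_{U_k}(u_k^*)$, with sequences $t_\mu$, $v_\mu$ as above. Since $y$ is continuous at $u_k^*$ and $y(u_k^*)=x_{k+1}^*$, inequality (2.7) applies to $u=u_k^*+t_\mu v_\mu$ for large $\mu$. Divide by $t_\mu$ and let $\mu\to\infty$. The chain rule yields

$$\Big(g'_u[k]+\sum_{s=k+1}^{N}h_s'(x_{k+1}^*)\,f'_u[k]\Big)v\le r_N\,\|f'_u[k]v\|.$$

Now let $N\to\infty$. Then $r_N\to0$ and, by (2.3), the sum of the $h_s'(x_{k+1}^*)$ tends to $\psi_{k+1}$. This is (2.5). ∎

For completeness we include the passage to the usual form of the maximum principle, which is the same as in [2, Corollary 2.3].

**Corollary 2.3.** *Under the hypotheses of Theorem 2.2, the sequence (2.3) satisfies, in addition to (2.5), the adjoint equation and the transversality condition*

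$$\psi_k=g'_x[k]+\psi_{k+1}f'_x[k]\quad(k\ge1),\qquad\lim_{k\to\infty}\psi_kZ_{k,1}=0.$$

*Proof.* For the first relation, separate the term $s=k$ in (2.4) and use $Z_{s,k}=Z_{s,k+1}f'_x[k]$ for $s>k$. For the second, the identity $Z_{s,k}Z_{k,1}=Z_{s,1}$ shows that $\psi_kZ_{k,1}=\sum_{s=k}^\infty g'_x[s]Z_{s,1}$. This is a remainder of the convergent series for $\psi_1$. ∎

The proof of Theorem 2.2 bounds the tail only from below, and it takes derivatives only along the optimal process, except when deriving that bound. It therefore also proves the following statement. A related one-sided hypothesis was used in continuous time by A. O. Belyakov [5, Assumption 1].

**Proposition 2.4.** *Let $(\mathbf u^*,\mathbf x^*)$ be weakly overtaking optimal. In place of continuous differentiability and Assumption A, suppose that:*

(i) *for each $k\in\mathbb N$, the maps $f(k,\cdot,\cdot)$ and $g(k,\cdot,\cdot)$ are Fréchet differentiable at $(x_k^*,u_k^*)$;*

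(ii) *for each $k\ge1$, the series (2.4) converges, possibly conditionally;*

(iii) *for each $k\ge1$, there are a ball $B_k\subset G$ of positive radius centered at $x_k^*$ and numbers $r_N^k$, with $r_N^k\to0$ as $N\to\infty$, such that for every $\xi\in B_k$ the states $x_s^{k,\xi}$, $s\ge k$, remain in $G$ and*

$$\sum_{s=N+1}^{\omega}\big(h_s^k(\xi)-h_s^k(x_k^*)\big)\ge-r_N^k\|\xi-x_k^*\|\qquad\text{for all }\omega>N\ge k. \tag{2.8}$$

*Then the conclusions of Theorem 2.2 and Corollary 2.3 hold.*

*Proof.* By (i) and the chain rule, $h_s^k$ is differentiable at $x_k^*$, the series (2.3) and (2.4) coincide term by term, and $y$ and $F_N$ are differentiable at $u_k^*$. By (iii), the varied process is admissible and (2.6) holds with $r_N=r_N^{k+1}$. The remaining steps of both proofs use only these facts, the limit $r_N\to0$, and (ii). ∎

## 3. Examples

In the first example Proposition 2.4 applies although Assumption A does not. The second shows that the constants in (2.8) cannot be assumed merely bounded. In both, $G=U_k=\tilde U_k=\mathbb R$ and $x_0=0$.

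**Example 3.1.** Consider a stock that earns a fluctuating return and can be adjusted at a quadratic cost:

$$f(k,x,u)=x+u,\qquad g(k,x,u)=p_kx-\frac{u^2}{2},\qquad p_k=\frac{(-1)^k}{k+1}.$$

Along any admissible process, $h_s^k(\xi)-h_s^k(x_k^*)=p_s(\xi-x_k^*)$. Since $\sum|p_s|=\infty$, Assumption A fails. The alternating series estimate, however, gives (2.8) with $r_N^k=1/(N+2)$. It also shows that $\psi_k=\sum_{s=k}^\infty p_s$ converges, with $|\psi_k|\le1/(k+1)$. By Proposition 2.4, a weakly overtaking optimal control must satisfy

$$u_k^*=\psi_{k+1},\qquad k\in\mathbb N.$$

Conversely, define $\mathbf u^*$ by this formula and write any other control as $u_k=u_k^*+w_k$. Then $x_s-x_s^*=\sum_{k<s}w_k$, and changing the order of a finite summation gives

$$\begin{aligned}
J^\omega(\mathbf u,\mathbf x)-J^\omega(\mathbf u^*,\mathbf x^*)
&=\sum_{k=0}^\omega\Big((\psi_{k+1}-\psi_{\omega+1})w_k-\psi_{k+1}w_k-\frac{w_k^2}{2}\Big)\\
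&=-\sum_{k=0}^\omega\Big(\psi_{\omega+1}w_k+\frac{w_k^2}{2}\Big)\le\frac{(\omega+1)\psi_{\omega+1}^2}{2}.
\end{aligned}$$

The last expression tends to zero. Thus $\mathbf u^*$ is the unique weakly overtaking optimal control.

**Example 3.2.** This is a discrete version of an example of Khlopin [9, Section 3]. Put $M_0(x)=0$ and $M_k(x)=k^{-1}\sin kx$ for $k\ge1$. Let $f(0,x,u)=u$, $g(0,x,u)=0$, and

$$f(k,x,u)=x,\qquad g(k,x,u)=M_k(x)-M_{k-1}(x),\qquad k\ge1.$$

Every admissible process has $J^\omega(\mathbf u,\mathbf x)=M_\omega(u_0)\to0$, so every one is weakly overtaking optimal. Consider the zero process. Here $h_s^k=M_s-M_{s-1}$ for $s\ge k\ge1$, and the derivative of this function at $0$ is $1$ for $s=1$ and $0$ for $s>1$. Hence each series (2.3) converges absolutely, and $\psi_1=1$. Moreover, the left side of (2.8) equals

$$M_\omega(\xi)-M_N(\xi)\ge-2|\xi|.$$

All hypotheses of Proposition 2.4 therefore hold with $r_N^k=2$, except for $r_N^k\to0$. Yet condition (2.5) at $k=0$ reads $v\le0$ for all $v\in\mathbb R$, which is false.
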